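# On the Abadie Defect in Second-Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a local minimizer of a twice continuously differentiable nonlinear program that satisfies the Mangasarian-Fromovitz constraint qualification, or merely a local error bound. View the active constraints as equalities, and suppose that their tangent cone has codimension δ in the weak critical cone. We prove that, for some Lagrange multiplier, the Hessian of the Lagrangian has at most max{2δ − 3, 0} negative eigenvalues on that cone. In particular, the weak second-order condition survives when Abadie's condition fails by one dimension. The bound is attained for δ = 2, 3, 4, 6, 10. For a complex version h ≤ δ of the defect we prove the bound max{2h − 2, 0}, which is attained for every h. No assumption is made on the number of constraints or on the rank of their gradients.

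**Keywords:** Nonlinear optimization, Abadie's condition, Second-order optimality conditions, Yuan's lemma, Secant varieties.

**AMS Classification:** 90C46, 90C30, 14N07

## 1 Introduction

At a degenerate solution of a nonlinear program there are many Lagrange multipliers, and each has its own Hessian of the Lagrangian. Under the Mangasarian-Fromovitz constraint qualification (MFCQ), every critical direction has nonnegative curvature for one of these Hessians [13]. A numerical method, however, works with one multiplier at a time, so it matters how much a single multiplier can certify. Examples of Arutyunov and Anitescu [9, 8] show that, under MFCQ, the weak second-order optimality condition (WSOC) can fail for all of them.

Constant rank assumptions exclude such examples [5]. Andreani, Behling, Haeser and Silva [3] found a more geometric hypothesis: if the active constraints, viewed as equalities, satisfy Abadie's condition [1], then WSOC holds for every multiplier. By a separate argument, based on Yuan's lemma [22] and extending the work of Baccari and Trad [12], they obtained WSOC for one multiplier under MFCQ and a condition on the subsystems with one constraint deleted.

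Much of the later progress has relied on ranks. Andreani, Martínez and Schuverdt [7] conjectured that MFCQ implies WSOC for some multiplier if the rank of the active gradients increases by at most one near the solution. After partial results such as [19], this was proved by Mascarenhas [20]. It was recently extended in [6] to the constrained constant rank of the subspace component condition (C-CRSC). When WSOC may fail, the theory of Arutyunov [10, 11] bounds the number of negative eigenvalues in terms of the number of dependent constraints. See also [2, 14].

Here we ask what happens when the Abadie-type hypothesis of [3] fails. The tangent cone of the equality system is then a proper part of the weak critical cone, and we call its codimension δ the *Abadie defect*. It can equal one while the number of dependent constraints and the increase in rank are arbitrarily large. We also use a *complex defect* h ≤ δ, which depends only on first and second derivatives at the solution.

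We prove that, at a local minimizer with a local error bound, the least number of negative eigenvalues over all multipliers is at most

$$\max\{2h-2,\,0\}\qquad\text{and at most}\qquad \max\{2\delta-3,\,0\}.$$

The first bound is attained for every h. Its case h ≤ 1 gives WSOC, and contains the MFCQ-type theorems of [3] as well as the rank-plus-one theorems of [20, 6]. The second bound is attained for δ = 2, 3, 4, 6, 10. The last four examples come from the projective planes over the reals, the complex numbers, the quaternions and the octonions. In particular the bound δ − 1, which one might expect from Yuan's lemma, is false.

The main step of the proof finds a subspace on which the relevant quadratic forms have a Jacobian of small rank. This subspace is a fiber of the Gauss map of the join of their complex zero set with its conjugate. Its codimension is paid for by the drop in rank.

Section 2 defines the defects and reduces the problem to one on quadratic forms. Section 3 collects four lemmas on such forms. Sections 4 and 5 treat the complex and the real defect, and each ends with examples. Section 6 concludes.

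## 2 Basic definitions

We follow the notation of [3]. The problem is

$$\begin{aligned}\min\ & f_0(x),\\ \text{s.t. } & f_i(x)=0,\quad i\in\mathcal I=\{1,\dots,m\},\\ & f_j(x)\le 0,\quad j=m+1,\dots,m+p,\end{aligned}\tag{1}$$

with twice continuously differentiable data on $\mathbb R^n$. Its Lagrangian is $L=f_0+\sum\lambda_if_i+\sum\mu_jf_j$. At a KKT point $x^*$ we write $g_\ell=\nabla f_\ell(x^*)$ and $H_\ell=\nabla^2f_\ell(x^*)$. The set of active inequalities is $\mathcal A$, and $\mathcal A^+\subset\mathcal A$ consists of those with $\mu_j>0$ for some multiplier. The strong and weak critical cones are

$$\mathrm T(x^*)=\{d\mid g_0'd\le0;\ g_i'd=0,\ i\in\mathcal I;\ g_j'd\le 0,\ j\in\mathcal A\},$$

$$\tau(x^*)=\{d\mid g_\ell'd=0,\ \ell\in\mathcal I\cup\mathcal A\}.$$

A multiplier satisfies WSOC if $d'\nabla^2_{xx}L(x^*,\lambda,\mu)d\ge0$ on $\tau(x^*)$. It satisfies the strong condition (SSOC) if this holds on $\mathrm T(x^*)$. The *index* of a quadratic form on a subspace is its number of negative eigenvalues there.

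A *test subspace* is a subspace $S\subset \mathrm T(x^*)\cup-\mathrm T(x^*)$. The main example is $\tau(x^*)$. Under generalized strict complementarity slackness (GSCS), that is, when $\#(\mathcal A\setminus\mathcal A^+)\le1$, the span of $\mathrm T(x^*)$ is another. Every test subspace is orthogonal to $g_\ell$ for $\ell\in\mathcal I\cup\mathcal A^+$.

**Definition 2.1.** *Let $S$ be a test subspace, and let $\operatorname{Tan}F_+$ be the tangent cone at $x^*$ of*

$$F_+=\{x\mid f_\ell(x)=0,\ \ell\in\mathcal I\cup\mathcal A^+\}.$$

*The* Abadie defect *on $S$ is*

$$\delta=\dim S-\dim(S\cap\operatorname{Tan}F_+),$$

*where the last dimension is the Hausdorff dimension rounded up. The space of* residual forms *is the space of quadratic forms on $S$ given by*

$$V=\Big\{d\mapsto\sum_{\ell\in\mathcal I\cup\mathcal A^+}\beta_\ell\, d'H_\ell d\ \Big|\ \sum_{\ell\in\mathcal I\cup\mathcal A^+}\beta_\ell g_\ell=0\Big\}.$$

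*Let $Z_{\mathbb R}\subset S$ and $Z_{\mathbb C}\subset S_{\mathbb C}=S\otimes\mathbb C$ be its sets of real and complex common zeros. The* complex defect *$h$ is the complex codimension of $Z_{\mathbb C}$ in $S_{\mathbb C}$.*

The dimension of an algebraic set is that of its largest component. Using all the active constraints in place of $\mathcal I\cup\mathcal A^+$ can only increase δ, so our bounds hold for that variant too.

**Lemma 2.1.** *We have $S\cap\operatorname{Tan}F_+\subset Z_{\mathbb R}$, and $h\le\operatorname{codim}Z_{\mathbb R}\le\delta$.*

*Proof.* If $\sum\beta_\ell g_\ell=0$, then on $F_+$

$$0=\sum\beta_\ell f_\ell(x)=\tfrac12\sum\beta_\ell(x-x^*)'H_\ell(x-x^*)+o(\|x-x^*\|^2).$$

Dividing by $\|x-x^*\|^2$ and taking limits gives the inclusion, and hence the second inequality. The first holds because the real points of a complex algebraic set of dimension $k$ form a set of real dimension at most $k$. □

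We say that an *error bound* holds at $x^*$ if, near $x^*$, the distance to the feasible set is at most a constant times $v(x)=\max_{i,j}\{0,|f_i(x)|,f_j(x)\}$. This is implied by MFCQ, and also by C-CRSC [4]. The next lemma is a well-known consequence of exact penalization.

**Lemma 2.2.** *Let $x^*$ be a local minimizer of (1) at which an error bound holds. Then $x^*$ is a KKT point. For every test subspace $S$ there are finitely many multipliers whose Hessian forms $Q_1,\dots,Q_r$ on $S$ satisfy*

$$Q_i-Q_j\in V\ \text{ for all } i,j,\qquad \max_jQ_j(d)\ge0\ \text{ for all } d\in S.\tag{2}$$

*Proof.* For large $c$, the point $x^*$ is a local minimizer of $f_0+cv$. Hence $(x^*,0)$ locally minimizes $f_0(x)+cz$ subject to $\pm f_i(x)\le z$, $f_j(x)\le z$ and $z\ge0$. This problem satisfies MFCQ, and $(d,0)$ is critical for it whenever $d\in\mathrm T(x^*)$.

The second-order condition under MFCQ [13] therefore gives, for each such $d$, a multiplier of (1) with $\|(\lambda,\mu)\|_1\le c$ and $d'\nabla^2_{xx}L\,d\ge0$. Take the vertices of the polytope of multipliers with $\|(\lambda,\mu)\|_1\le c$. The inequality in (2) follows because quadratic forms are even. The difference of two multipliers is a vector β as in Definition 2.1. □

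## 3 Yuan-type Lemmas

In this section $V$ is any linear space of quadratic forms on a Euclidean space $S$. Choose forms spanning $V$ and collect them in a map $q:S\to\mathbb R^N$. Let $B$ be the symmetric bilinear map with $B(x,x)=q(x)$, and put

$$B_x=B(x,\cdot),\qquad \rho(V)=\max_{x\in S}\operatorname{rank}B_x.$$

**Definition 3.1.** *The number $\iota(V)$ is the least integer $k\ge0$ such that every finite family satisfying (2) has a convex combination of index at most $k$.*

By Lemma 2.2, our task is to bound $\iota(V)$. In doing so we may assume that the family is *strict*, meaning that $\max_jQ_j(x)>0$ for $x\ne0$. Indeed, we can add $\varepsilon\|x\|^2$ to each form and let $\varepsilon\to0$, since the forms of index at most $k$ make up a closed set.

**Lemma 3.1.** *For every subspace $W\subset S$, $\ \iota(V)\le\operatorname{codim}W+\iota(V|_W)$.*

*Proof.* Restriction to $W$ preserves (2) and lowers an index by at most $\operatorname{codim}W$. □

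The next lemma is in the spirit of the index estimates in [2, 10, 11]. It gives Yuan's lemma [22] for two forms, and the theorem of Chen and Yuan [14] for three. For $\rho(V)=1$ see [19].

**Lemma 3.2.** $\iota(V)\le\max\{\rho(V)-1,0\}$.

*Proof.* Take a strict family. We may assume that $Q_1$ is not positive semidefinite. Write $Q_j=Q_1+\nu_j'q$ with $\nu_1=0$, and let $\sigma(y)=\max_j\nu_j'y$. For $k\ge2$ define

$$\sigma_k(y)=\Big(\sum_j\max\{\nu_j'y,0\}^k+(\|y\|/k)^k\Big)^{1/k}.$$

This function is convex, positively homogeneous and differentiable away from the origin. Moreover $\sigma_k\ge\sigma\ge0$ and $\sigma_k\to\sigma$.

Fix $k$ and let $\varphi_t=Q_1+t\,\sigma_k\circ q$. Since $\varphi_1\ge0$, there is a least $t\in(0,1]$ with $\varphi_t\ge0$. By minimality and compactness of the sphere, $\varphi_t(x)=0$ for some $x\ne0$. We have $q(x)\neq0$, for otherwise $\varphi_t(x)=\max_jQ_j(x)>0$. Put

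$$\nu^k=t\nabla\sigma_k(q(x)),\qquad Q^k=Q_1+(\nu^k)'q.$$

By Euler's identity, $Q^k(x)=\varphi_t(x)=0$.

The subspace $K=\{u\mid B_xu\in\mathbb R\,q(x)\}$ has codimension at most $\rho(V)-1$, because $q(x)=B_xx$ is a nonzero vector in the image of $B_x$. If $B_xu=\gamma q(x)$, then

$$q(x+\varepsilon u)=(1+2\gamma\varepsilon)q(x)+\varepsilon^2q(u).$$

Homogeneity and differentiability of $\sigma_k$ then give

$$0\le\varphi_t(x+\varepsilon u)=Q^k(x+\varepsilon u)+o(\varepsilon^2).$$

Adding the inequalities for $\pm\varepsilon$ yields $Q^k(u)\ge0$. Thus $Q^k$ has index at most $\rho(V)-1$.

Finally, $(\nu^k)'y\le\sigma_k(y)$ for all $y$. Hence $\{\nu^k\}$ is bounded and its limit points lie in the convex hull of the $\nu_j$. Any such limit point gives the required combination. □

The last two lemmas each improve Lemma 3.1 by one unit in a special situation. The first is a standard convexity argument.

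**Lemma 3.3.** *If $V$ vanishes on a subspace $W$ of codimension $c\ge1$, then $\iota(V)\le c-1$.*

*Proof.* By Lemma 3.1 we may assume that $S=W\oplus\mathbb Ru$. The forms of a strict family agree on $W$ and are positive definite there. So the functions $w\mapsto Q_j(u+w)$ are convex and coercive on $W$.

At the minimizer of their maximum, some convex combination of the active functions is stationary. By convexity this combination attains its minimum there, and the minimum is positive. The corresponding form is positive on $u+W$ and nonnegative on $W$, hence positive semidefinite. □

The next lemma uses a bundle of negative eigenspaces, a device familiar from Agrachev's work [2].

**Lemma 3.4.** *Let $\Pi_\theta$, $\theta\in[0,\pi]$, be a continuous family of subspaces of codimension $c\ge1$, and let $\xi_\theta\in\mathbb R^N\setminus\{0\}$ depend continuously on θ. Suppose that*

$$q(\Pi_\theta)\subset\mathbb R\xi_\theta,\qquad \Pi_\pi=\Pi_0,\qquad \xi_\pi=-\xi_0 .$$

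*Then $\iota(V)\le c-1$.*

*Proof.* Let $C$ be the convex hull of a strict family, and put $\kappa_\theta=\xi_\theta'q$. Every element of $V$ is a multiple of $\kappa_\theta$ on $\Pi_\theta$. Fix $Q\in C$ and consider the interval

$$I_\theta=\{t\in\mathbb R\mid Q+t\kappa_\theta\text{ is positive definite on }\Pi_\theta\}.$$

It is nonempty, by Lemma 3.2 applied on $\Pi_\theta$ to the forms $Q_j-\varepsilon\|\cdot\|^2$ with small $\varepsilon>0$.

Suppose that $0\notin I_\theta$ for all θ. Then the set of θ for which $I_\theta$ contains a positive number and the set for which it contains a negative number are disjoint, relatively open, and cover $[0,\pi]$. Both are nonempty because $I_\pi=-I_0$. This is impossible. Hence every $Q\in C$ is positive definite on some subspace of codimension $c$.

Assume now that every $Q\in C$ has index at least $c$. Then each $Q\in C$ is nonsingular with index exactly $c$, and the negative eigenspaces form a vector bundle over $C$. The bundle is trivial because $C$ is contractible. So there is a continuous map $Q\mapsto x(Q)$ with $Q(x(Q))<0$.

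Identify forms with symmetric matrices. By Brouwer's theorem, the map

$$Q\mapsto\operatorname{proj}_C\big(Q+x(Q)x(Q)'\big)$$

has a fixed point $\hat Q$. With $\hat x=x(\hat Q)$, this means that $Q(\hat x)\le\hat Q(\hat x)<0$ for all $Q\in C$, which contradicts (2). □

## 4 Complex Abadie-type Conditions

**Theorem 4.1.** *Let $x^*$ be a local minimizer of (1) at which an error bound holds, and let $h$ be the complex defect on a test subspace $S$. Then, for some multiplier, the Hessian of the Lagrangian has index at most $\max\{2h-2,0\}$ on $S$.*

The proof rests on two lemmas. The first is classical [23], and we include its proof for convenience.

**Lemma 4.1.** *Let $J$ be a complex submanifold of a complex vector space. If its Gauss map $x\mapsto T_xJ$ has constant rank, then each fiber of that map is locally an open subset of an affine subspace.*

*Proof.* Write $J$ locally as the graph of a holomorphic map $g$, so that the Gauss map becomes $u\mapsto Dg(u)$. By the rank theorem there are local coordinates $u=u(w,t)$ in which the fibers are the sets $t=\text{const}$ and $Dg(u(w,t))=A(t)$.

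The function $\psi=g(u)-A(t)u$ has zero derivative in $w$, so $\psi=\psi(t)$. Differentiating in $t_i$ gives

$$\partial_iA(t)\,u=-\partial_i\psi(t).$$

For fixed $t$, these equations define an affine space that contains the fiber. Its direction is $\{v\mid D^2g(u)[\,\cdot\,,v]=0\}$. By the symmetry of $D^2g$, this is the kernel of the differential of the Gauss map, which has the dimension of the fiber. So the fiber is open in this affine space, and $g=A(t)u+\psi(t)$ is affine on it. □

Let $s=\dim S$, and extend $q$ and $B$ to $S_{\mathbb C}$. Denote by $Z^\circ$ the set of points near which $Z_{\mathbb C}$ is a complex manifold of dimension $s-h$, and by $T_a$ its tangent space at $a$. Since $Z_{\mathbb C}$ is a cone on which $q$ vanishes, for $a\in Z^\circ$ we have

$$a\in T_a,\qquad T_{ta}=T_a\ \ (t\neq0),\qquad B_a(T_a)=0.\tag{3}$$

A *piece* is an open subset $X\subset Z^\circ$ that is the graph of a holomorphic map over a ball. Its conjugate $\bar X$ is also a piece. Put

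$$e=\min\{\operatorname{codim}(T_a+T_b)\mid a\in X,\ b\in\bar X\}.$$

The geometry of the next proof, namely Terracini's lemma and the contact loci of a join, belongs to the theory of secant varieties [23, 15]. We use it to balance codimension against rank.

**Lemma 4.2.** *Let $X$ be a piece.*

1. *If $B$ vanishes identically on $X\times\bar X$, then $V$ vanishes on a real subspace of codimension $h$.*
2. *Otherwise there are an integer $k\ge0$, with $k=0$ if $e=0$, and a real subspace $W\subset S$ such that*
$$\operatorname{codim}W=e+k,\qquad 1\le\rho(V|_W)\le 2h-2e-k-1.$$

*Proof.* Consider the map $\Sigma(a,b)=a+b$ on $X\times\bar X$. Its differential has image $G(a,b)=T_a+T_b$, and $q(a+b)=2B(a,b)$.

In the first case Σ maps into $Z_{\mathbb C}$, so its rank is at most $s-h$. Hence $T_a=T_b$ for all pairs, and this common subspace $T$ is invariant under conjugation. By (3), $X$ is an open subset of $T$. Thus $q$ vanishes on $T$, and $T\cap S$ is the required subspace.

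We treat the second case in three steps.

*Choice of a base point.* The pairs $(a,\bar a)$ form a totally real submanifold of maximal dimension in $X\times\bar X$. No nonempty open part of it lies in a proper analytic subset. We can therefore find such a pair at which $\operatorname{codim}G=e$ and $B\ne0$. Near it, $G$ is a holomorphic map into a Grassmannian. Moving the pair slightly, we obtain $(a_0,\bar a_0)$ near which this map also has constant rank $k$. If $e=0$, then $G$ is constant and $k=0$. We shrink $X$ around $a_0$ so that these properties hold throughout $X\times\bar X$.

*Construction of $W$.* After further shrinking, $J=\Sigma(X\times\bar X)$ is a manifold of codimension $e$, the map Σ is a submersion onto it, and $T_{a+b}J=G(a,b)$. So the Gauss map of $J$ has constant rank $k$. Let $F$ be its fiber through the real point $x_0=a_0+\bar a_0$. By Lemma 4.1 we may assume that $F$ is open in an affine subspace Γ, of codimension $e+k$ in $S_{\mathbb C}$.

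By (3), $tx_0\in F$ for $t$ near 1, so Γ is a linear subspace. Since $J$ is invariant under conjugation and $x_0$ is real, Γ is invariant as well. Hence $\Gamma=W\otimes\mathbb C$ for a real subspace $W$ of codimension $e+k$. As $q(x_0)\ne0$, we have $\rho(V|_W)\ge1$.

*The rank on Γ.* Let $G_0=G(a_0,\bar a_0)$. Since $G$ has constant dimension,

$$\Sigma^{-1}(F)=\{(a,b)\mid G(a,b)=G_0\}=X_1\times X_2,$$

where

$$X_1=\{a\in X\mid T_a\subset G_0\},\qquad X_2=\{b\in\bar X\mid T_b\subset G_0\}.$$

This set is a manifold of dimension $2(s-h)-k$. Fix a point $(a,b)$ in it, and let $P_1\subset T_a$ and $P_2\subset T_b$ be the two projections of its tangent space there. Then

$$\dim P_1+\dim P_2\ge2(s-h)-k.$$

Since $X_1+b\subset\Gamma$ and $a+X_2\subset\Gamma$, both $P_1$ and $P_2$ lie in Γ. By (3), small rescalings of $a$ or of $b$ stay in $X_1\times X_2$. Hence $a\in P_1$ and $b\in P_2$, and in particular $a,b\in\Gamma$.

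Now $B_a$ vanishes on $P_1$ and $B_b$ vanishes on $P_2$. Moreover $B_a(\Gamma)$ and $B_b(\Gamma)$ share the nonzero vector $B(a,b)$. Therefore

$$\begin{aligned}\dim B_{a+b}(\Gamma)&\le(\dim\Gamma-\dim P_1)+(\dim\Gamma-\dim P_2)-1\\ &\le2(s-e-k)-2(s-h)+k-1\\&=2h-2e-k-1.\end{aligned}$$

The points $a+b$ fill $F$, which is open in Γ. The minors of $B_x|_\Gamma$ are polynomials in $x$, so the same bound holds for every $x\in\Gamma$. □

*Proof of Theorem 4.1.* If $h=0$, then $V=0$ and $\iota(V)=0$. Otherwise apply Lemma 4.2. In its first case, Lemma 3.3 gives $\iota(V)\le h-1\le 2h-2$. In its second case, Lemmas 3.1 and 3.2 give

$$\iota(V)\le(e+k)+(2h-2e-k-2)=2h-2-e.\tag{4}$$

Lemma 2.2 finishes the proof. □

**Corollary 4.1.** *Let $x^*$ be a local minimizer of (1) at which an error bound holds. If $h\le1$ on $\tau(x^*)$, and in particular if $\delta\le1$ there, then WSOC holds for some multiplier. If GSCS holds and $h\le1$ on the span of $\mathrm T(x^*)$, then SSOC holds for some multiplier.*

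The next proposition shows that this corollary contains Theorems 4.1 and 4.2 of [3], the theorem of [20] and Theorem 3.7 of [6]. For analytic data it also bounds $h$ by the dimension of a set, with no reference to its tangent cone.

**Proposition 4.1.** *Let $x^*$ be a KKT point of (1).*

1. *If the system defining $F_+$ satisfies Abadie's condition after the deletion of some one constraint, then $h\le1$ on every test subspace.*
2. *If the rank of $\{\nabla f_\ell(x)\}_{\ell\in\mathcal I\cup\mathcal A}$ increases by at most $k$ near $x^*$, then $h\le k$ on $\tau(x^*)$.*
3. *If the constraints are analytic and $\{x\mid f_\ell(x)=0,\ \ell\in\mathcal I\cup\mathcal A\}$ has local dimension $d_0$ at $x^*$, then $h\le\dim\tau(x^*)-d_0$ on $\tau(x^*)$.*

*Proof.* 1. Let ℓ be the deleted index. As in Lemma 2.1, every β with $\beta_\ell=0$ gives the zero form on $S$. Hence $\dim V\le1$.

2. Let $d\in\tau(x^*)$ and $r=\operatorname{rank}B_d$. Choose $\beta^1,\dots,\beta^r$ as in Definition 2.1 so that the vectors $\sum_\ell\beta^i_\ell H_\ell d$ are independent modulo the span of the active gradients. These vectors are the limits of $t^{-1}\sum_\ell\beta_\ell^i\nabla f_\ell(x^*+td)$ as $t\to0$. So the rank increases by at least $r$ at $x^*+td$ for small $t\neq0$, and $\rho(V)\le k$. The image of $q$ on $S_{\mathbb C}$ has dimension $\rho(V)$. The fiber dimension theorem now gives $h\le\rho(V)$.

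3. The complexified set has dimension at least $d_0$ at $x^*$, and so does its tangent cone [21]. The argument of Lemma 2.1 places this cone in $Z_{\mathbb C}$. □

The corollary also covers problems outside those theorems. For $k\ge3$ and $(t,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R$, consider

$$\min\ z+\|y\|^2+t^2/k\qquad\text{s.t.}\quad -2ty_j-z\le0,\quad j=1,\dots,k.$$

Averaging the constraints shows that the origin is a minimizer. MFCQ holds there, and the multipliers form the unit simplex. The rank of the gradients increases from 1 to $k$, and Abadie's condition fails for every equality subsystem with two or more constraints. Nevertheless $F_+$ contains $\{t=z=0\}$, so $\delta=1$. The Hessian form on $\tau(0)$ is twice

$$\|y-t\mu\|^2+t^2\big(1/k-\|\mu\|^2\big),$$

and WSOC holds exactly for the barycenter μ.

The error bound cannot be replaced by Abadie's condition for the feasible set. To see this, minimize $x_2-x_1^2$ subject to $-x_2\le0$ and $x_1^2(x_1^2-x_2)\le0$. The feasible set is $\{x_2\ge x_1^2\}$. At the origin Abadie's condition holds, $h=0$ and $\delta=1$, but WSOC fails for every multiplier.

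We turn to sharpness. Given quadratic forms $Q,R_1,\dots,R_k$ on a Euclidean space $E$, consider

$$\min\ z+Q(x)\qquad\text{s.t.}\quad -z\le0,\quad R_j(x)-z\le0,\quad j=1,\dots,k.\tag{5}$$

If $Q+\max_jR_j>0$ away from the origin, then the origin is the unique minimizer, and MFCQ holds there. Both critical cones equal $E\times\{0\}$. The space $V$ is spanned by the $R_j$, and $F_+$ is the cone $Z_{\mathbb R}$. The Hessian forms are $2(Q+R)$ with $R\in\operatorname{conv}\{0,R_1,\dots,R_k\}$.

**Theorem 4.2.** *For every $h\ge2$ there is a problem (5), with its unique minimizer at the origin and complex defect $h$, in which every multiplier has index at least $2h-2$ on the weak critical cone.*

*Proof.* Let $E=\mathbb C^h$, viewed as $\mathbb R^{2h}$, and $Q=-\frac23\|x\|^2$. By compactness there are finitely many unit vectors $u_j$ such that the forms $R_j(x)=|u_j^*x|^2$ satisfy $Q+\max_jR_j>0$ away from the origin.

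Each $R\in\operatorname{conv}\{0,R_1,\dots,R_k\}$ is a positive semidefinite Hermitian form of trace at most 1. So at most one of its $h$ eigenvalues reaches $2/3$, and $Q+R$ has real index at least $2h-2$.

In the complexification, $x$ and $\bar x$ become independent variables, and all $R_j$ vanish where $x=0$. The complex defect is thus at most $h$. It equals $h$ by Theorem 4.1. □

## 5 Real Abadie-type Conditions

In the last example the residual forms have no nonzero real common zero. When the defect is measured by real directions, one more eigenvalue can be saved.

**Theorem 5.1.** *Let $x^*$ be a local minimizer of (1) at which an error bound holds, and let δ be the Abadie defect on a test subspace $S$. Then, for some multiplier, the Hessian of the Lagrangian has index at most $\max\{2\delta-3,0\}$ on $S$.*

Section 4 settles all cases but one, for which we need the following lemma. Its first step is the tangent space observation that is used in [17] to compare ranks of tensors. Its second step is akin to the birationality of tangential projections in [16].

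**Lemma 5.1.** *Let $h\ge2$. Suppose that $\rho(V)=2h-1$ and that there are real points $a,b\in Z^\circ$ with*

$$T_a+T_b=S_{\mathbb C},\qquad B(a,b)\ne0,\qquad \operatorname{rank}B_{a+b}=2h-1.\tag{6}$$

*Then $\iota(V)\le2h-3$.*

*Proof.* Near $a$ and $b$, the set $Z_{\mathbb R}$ is a real manifold of codimension $h$. In this proof $T_a$ and $T_b$ denote its real tangent spaces.

The images $U_a=B_a(S)$ and $U_b=B_b(S)$ have dimension at most $h$. Both contain $B(a,b)$, and their sum has dimension at least $2h-1$. Consequently

$$\ker B_a=T_a,\qquad\ker B_b=T_b,\qquad U_a\cap U_b=\mathbb R\,B(a,b).\tag{7}$$

*One subspace.* Differentiating $q(c(t))=0$ twice along a curve $c$ in $Z_{\mathbb R}$ with $c(0)=a$ gives $q(\dot c(0))=-B(a,\ddot c(0))$. Hence $q(T_a)\subset U_a$, and likewise $q(T_b)\subset U_b$. Define

$$\Pi=(T_a\cap T_b)\oplus\mathbb Ra\oplus\mathbb Rb.$$

Applying $B_a$ and $B_b$ shows that the sum is direct, so Π has codimension $2h-2$. For $w\in T_a\cap T_b$,

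$$q(w+t_1a+t_2b)=q(w)+2t_1t_2B(a,b).$$

Thus $q(\Pi)\subset\mathbb R\,B(a,b)$ by (7).

*A linear description.* Let $\tilde B$ and $\tilde q$ denote $B$ and $q$ modulo $U_a$. By polarization, $\tilde B$ vanishes on $T_a\times T_a$. For $y\in S\setminus T_a$ put

$$\Pi(y)=\{\gamma y+v\mid \gamma\in\mathbb R,\ v\in T_a,\ \gamma\tilde q(y)+2\tilde B(y,v)=0\}.$$

This subspace depends only on the class of $y$ modulo $T_a$. Indeed, replacing $(y,v)$ by $(y+v_0,v-\gamma v_0)$ with $v_0\in T_a$ leaves the equation unchanged.

For $y=b$ the equation reads $B(b,v)\in U_a$. By (7) this means that $v\in\mathbb Ra+(T_a\cap T_b)$. Hence $\Pi(b)=\Pi$.

Conditions (6) persist when $b$ moves slightly in $Z_{\mathbb R}$. Since $T_a+T_b=S$, the classes of these points fill a neighborhood of the class of $b$ in $S/T_a$. Therefore, for all $y\in S$ near $b$,

$$\operatorname{codim}\Pi(y)=2h-2,\qquad q(\Pi(y))\subset\mathbb R\,B(a,y).\tag{8}$$

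*A closed loop.* Since $\dim U_a=h\ge2$, we can choose $y_1$ with $B(a,y_1)$ independent of $B(a,b)$. Let $y(t)=b+ty_1$. The linear equations defining $\Pi(y(t))$ are polynomial in $t$ and have constant rank near $t=0$. By Cramer's rule there are polynomial vectors $z_i(t)$ that form a basis of $\Pi(y(t))$ for small $t$. By (8), the polynomial identities

$$B(z_i(t),z_j(t))\wedge B(a,y(t))=0\tag{9}$$

hold for small $t$, and hence for all $t$.

Divide the exterior product of the $z_i(t)$ by the greatest common divisor of its coordinates. The result never vanishes, and it has the same projective limit as $t\to+\infty$ and as $t\to-\infty$. So the span of the $z_i(t)$ extends to a continuous map from the real projective line to the Grassmannian.

Setting $t=\tan\theta$, we get a continuous π-periodic family $\Pi_\theta$ of codimension $2h-2$. By (9) and continuity, $q(\Pi_\theta)\subset\mathbb R\xi_\theta$, where

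$$\xi_\theta=\cos\theta\,B(a,b)+\sin\theta\,B(a,y_1)\neq0.$$

As $\xi_\pi=-\xi_0$, Lemma 3.4 gives the result. □

*Proof of Theorem 5.1.* We have $h\le\delta$ by Lemma 2.1. If $h\le1$ or $h<\delta$, Theorem 4.1 suffices. So assume $h=\delta\ge2$. Then $Z_{\mathbb R}$ has dimension $s-h$.

The set $Z_{\mathbb C}\setminus Z^\circ$ lies in an algebraic set of smaller dimension, so $Z^\circ$ has a real point. Around it choose a piece $X=\bar X$. Its real points form a totally real submanifold of maximal dimension.

Apply Lemma 4.2 to $X$. In its first case, $\iota(V)\le h-1\le2h-3$. In its second case, (4) gives the result if $e\ge1$. If $e=0$, then $W=S$ and $\rho(V)\le2h-1$, and Lemma 3.2 gives the result unless $\rho(V)=2h-1$.

In the remaining situation each condition in (6) holds somewhere on $X\times X$. For the third condition, this is because the sums $a+b$ fill an open subset of $S_{\mathbb C}$. Each condition therefore fails only on a proper analytic subset, and some real pair satisfies all three. Lemmas 5.1 and 2.2 finish the proof. □

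We close with examples that attain the bound. For $\delta\geq 3$ they come from real forms of the four Severi varieties [23].

**Theorem 5.2.** *For each $\delta\in\{2,3,4,6,10\}$ there is a problem (5), with its unique minimizer at the origin and Abadie defect δ, in which every multiplier has index at least $2\delta-3$ on the weak critical cone.*

*Proof.* Put $\alpha=\delta-2$. For $\alpha=1,2,4,8$, let $E$ be the Jordan algebra of $3\times3$ Hermitian matrices over the real normed division algebra of dimension α. For $\alpha=0$, let $E$ consist of the real diagonal matrices. Then $\dim E=3\alpha+3$, and we use the norm $\|x\|^2=\operatorname{tr}x^2$.

We need the following standard facts [18], which are immediate for $\alpha=0$.

- The primitive idempotents form a manifold of dimension $2\alpha$. The automorphisms of $E$ act transitively on it, and they preserve the trace and the norm.
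- Every $x$ has a spectral decomposition $\xi_1p_1+\xi_2p_2+\xi_3p_3$ with orthonormal primitive idempotents $p_i$.
- The adjugate $x^\#=\xi_2\xi_3p_1+\xi_1\xi_3p_2+\xi_1\xi_2p_3$ is a quadratic function of $x$.

For a primitive idempotent $p$, let $M_p(x)=\langle p,x^\#\rangle$. These forms vanish on the multiples of all primitive idempotents, which make up a cone of codimension $\alpha+2$. For $p=\operatorname{diag}(1,0,0)$ we have $M_p(x)=x_{22}x_{33}-|x_{23}|^2$.

Let $E_0$ be the traceless subspace, of dimension $3\alpha+2$. By the last formula and transitivity, the eigenvalues of each $M_p$ on $E_0$ are $1/6$, $-1/2$ and $0$, with multiplicities $1$, $\alpha+1$ and $2\alpha$. Hence each of the forms

$$-2M_p,\qquad 6(\alpha+1)M_p\tag{10}$$

is bounded above on $E_0$ by a positive semidefinite form of trace $\alpha+1$.

Let $x\in E_0$ be a unit vector. After changing its sign and reordering, its eigenvalues satisfy $\xi_1\ge\xi_2\ge0$ and $\xi_3=-\xi_1-\xi_2$. Then

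$$-2M_{p_2}(x)=1-2\xi_2^2,\qquad 6(\alpha+1)M_{p_3}(x)\ge6(\alpha+1)\xi_2^2.$$

The larger of these two values is at least $(3\alpha+3)/(3\alpha+4)$. Put

$$c=\frac{3\alpha+3}{3\alpha+5}.$$

By compactness, finitely many forms $R_j$ of type (10) satisfy $\max_jR_j>c$ on the unit sphere of $E_0$. By compactness again, for large $K$ the form

$$Q(x)=-c\|x\|^2+K(\operatorname{tr}x)^2$$

satisfies $Q+\max_jR_j>0$ on $E\setminus\{0\}$. These are the data for (5).

On $E_0$, every convex combination $R$ of $0$ and the $R_j$ is bounded above by a positive semidefinite form of trace at most $\alpha+1$. Since $(\alpha+2)c>\alpha+1$, at most $\alpha+1$ eigenvalues of $R|_{E_0}$ reach $c$. Thus $Q+R$ has index at least

$$(3\alpha+2)-(\alpha+1)=2\delta-3.$$

The Abadie defect is at most $\alpha+2=\delta$, and it equals δ by Theorem 5.1. □

In a separable sum of problems of this kind, both the defects and the least indices add. Taking $k$ copies of the octonionic example gives defect $10k$ and index at least $17k$ for every multiplier. So even for large defects, the coefficient 2 in Theorem 5.1 cannot be lowered below $17/10$.

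## 6 Conclusions

Under a local error bound, the number of dimensions by which Abadie's condition fails for the active equalities limits the negative curvature that a well-chosen multiplier leaves on the weak critical cone. A failure by one dimension leaves none. For the complex defect $h\geq1$, the worst case is exactly $2h-2$ negative eigenvalues. For the real defect $\delta\ge2$ it is at most $2\delta-3$, with equality for $\delta=2,3,4,6,10$. We have not determined the exact value for the other real defects. In view of Zak's classification of Severi varieties, it is natural to ask whether these five are the only cases of equality.

## References

[1] J. Abadie. On the Kuhn-Tucker theorem. In *Nonlinear Programming*, pages 21–36. John Wiley, 1967.

[2] A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. *Journal of Soviet Mathematics*, 49, 1990.

[3] R. Andreani, R. Behling, G. Haeser, and P. J. S. Silva. On second-order optimality conditions in nonlinear optimization. *Optimization Methods and Software*, 32, 2017. Numbering as in the preprint of February 2015.

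[4] R. Andreani, M. da Rosa, and L. D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. Preprint.

[5] R. Andreani, C. E. Echagüe, and M. L. Schuverdt. Constant-rank condition and second-order constraint qualification. *Journal of Optimization Theory and Applications*, 146:255–266, 2010.

[6] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[7] R. Andreani, J. M. Martínez, and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[8] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization*, 10:1116–1135, 2000.

[9] A. V. Arutyunov. Perturbations of extremal problems with constraints and necessary optimality conditions. *Journal of Soviet Mathematics*, 54:1342–1400, 1991.

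[10] A. V. Arutyunov. Second-order conditions in extremal problems. The abnormal points. *Transactions of the American Mathematical Society*, 350, 1998.

[11] E. R. Avakov, A. V. Arutyunov, and D. Yu. Karamzin. An investigation of smooth maps in a neighbourhood of an abnormal point. *Izvestiya: Mathematics*, 78, 2014.

[12] A. Baccari and A. Trad. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM Journal on Optimization*, 15:394–408, 2005.

[13] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[14] X. Chen and Y. Yuan. A note on quadratic forms. *Mathematical Programming*, 86, 1999.

[15] L. Chiantini and C. Ciliberto. On the dimension of secant varieties. *Journal of the European Mathematical Society*, 12, 2010.

[16] C. Ciliberto, M. Mella, and F. Russo. Varieties with one apparent double point. *Journal of Algebraic Geometry*, 13, 2004.

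[17] A. Cohen and G. Moshkovitz. Structure vs. randomness for bilinear maps. *Discrete Analysis*, 2022.

[18] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[19] G. Haeser. An extension of Yuan's lemma and its applications in optimization. *Journal of Optimization Theory and Applications*, 174, 2017.

[20] W. F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. *Journal of Optimization Theory and Applications*, 181, 2019.

[21] H. Whitney. Tangents to an analytic variety. *Annals of Mathematics*, 81, 1965.

[22] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.

[23] F. L. Zak. *Tangents and Secants of Algebraic Varieties*. American Mathematical Society, 1993.
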